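# When does ICA recover a connected sum? A threshold for unmixing the homology embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Meilă showed that the homology embedding of a weakly glued connected sum is close to the direct sum of the embeddings of its summands. They proposed Infomax ICA to find a basis adapted to these summands. We determine, up to an absolute constant, when this last step is correct. Let $r$ be the largest Betti number of a summand and $\pi$ the largest fraction of the simplices held by a summand. On an exactly split embedding, every global optimum of Infomax separates the summands if $r\le2$, which covers surfaces, or if $r\pi$ is below an absolute constant. Above a larger constant, we construct connected sums of prime 3-manifolds, with arbitrarily small perturbation, on which every global optimum fails. One summand can even take all the outputs. Replacing the Infomax contrast by the absolute value removes the threshold, even for local optima.

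## 1 Motivation

The null space of the $k$-Laplacian $\mathcal L_k$ carries the $k$-th homology of a data set, but an eigensolver returns it in an arbitrary basis $\mathbf Y$. For a connected sum $\mathcal M=\mathcal M_1\sharp\cdots\sharp\mathcal M_\kappa$, Chen and Meilă [1] obtain an interpretable basis in two steps. Their Theorem 1 shows that, under sparse gluing, $\mathbf Y$ is close to a rotation of the block embedding $\hat{\mathbf Y}$ of the disjoint summands. Their Algorithm 1 then applies Infomax independent component analysis (ICA) [2] to undo the rotation. The output is the input of their loop detection algorithm.

The second step is supported by experiments but has no guarantee. It is natural to expect that a sufficiently good perturbation bound would supply one, as it does in spectral clustering. We show that this holds for surfaces and fails in dimension three. The obstruction is already present at zero perturbation, so no improvement of the first step can remove it.

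Section 4 locates the boundary between success and failure, and Section 5 shows how to choose a contrast that always succeeds on a split embedding. All proofs are in the Supplement.

## 2 Background in Hodge theory and ICA

**Homology embedding.** Consider a simplicial complex with $n$ simplices of dimension $k$, boundary matrices $\mathbf B_\ell$, and positive diagonal weight matrices $\mathbf W_\ell$. As in [1], the weight of a $k$-simplex is the sum of the weights of its cofaces. The null space of the normalized $k$-Laplacian is

$$\mathcal H=\{\mathbf W_k^{1/2}\alpha:\ \mathbf B_{k+1}^\top\alpha=0,\ \ \mathbf B_k\mathbf W_k\alpha=0\}\subseteq\mathbb R^n .$$

Its elements are called *harmonic*, and its dimension is the Betti number $\beta=\beta_k$. The *periods* of $\mathbf W_k^{1/2}\alpha$ are the sums of the closed cochain $\alpha$ over cycles. A homology embedding is an orthonormal basis $\mathbf Y\in\mathbb R^{n\times\beta}$ of $\mathcal H$.

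**Infomax.** The rows of $\mathbf Y$ are treated as samples. We use no centering and no bias term, so that the outputs remain harmonic. Infomax then seeks a basis $\mathbf Z=[\mathbf z_1,\dots,\mathbf z_\beta]$ of $\mathcal H$, not necessarily orthogonal, that minimizes

$$F(\mathbf Z)=\sum_j\Phi(\mathbf z_j)-\tfrac12\log\det(\mathbf Z^\top\mathbf Z),\qquad \Phi(\mathbf z)=\frac cn\sum_\sigma G(z(\sigma)),\qquad G=\log\cosh. \tag{1}$$

For $\mathbf Z=\mathbf Y\mathbf U$, the last term of $F$ is the familiar $-\log|\det\mathbf U|$. Up to a rescaling of $\mathbf Z$, the choice $c=2$ is the logistic model of [2], and $c=1$ is the common $\tanh$ score. We allow every $c>0$. An *Infomax basis* is a global minimizer of (1). One always exists (Lemma S1).

## 3 Definitions, aims, and prior works

**Definitions.** An embedding $\hat{\mathbf Y}$ is *split* if its column space is $\mathcal H_1\oplus\cdots\oplus\mathcal H_\kappa$, where the nonzero subspaces $\mathcal H_i$ are supported on disjoint sets $\Sigma^{(i)}$ of simplices. The block embedding of disjoint summands is split, and remains so when zero rows are added for simplices created by the gluing. Write

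$$b_i=\dim\mathcal H_i,\qquad r=\max_i b_i,\qquad \pi=\max_i|\Sigma^{(i)}|/n .$$

A basis is *separated* if each of its vectors lies in a single $\mathcal H_i$. We assume nothing about the geometry inside a block.

**Theoretical aim.** We ask for which $r$, $\pi$ and $c$ every Infomax basis is separated. The difficulty is that the summands compete for outputs. A summand may lower its share of (1) by using more than $b_i$ of them, at the expense of another summand.

**Algorithmic aim.** We want a contrast that separates the summands without knowing their number, sizes or Betti numbers.

**Prior works.** Ebli and Spreemann [3] cluster simplices by the subspaces visible in $\mathbf Y$. The survey [4] records that this procedure has no theoretical guarantees. The closest recovery theorem is that of Voss, Belkin and Rademacher [5]. They treat data on orthogonal lines, which is the case $r=1$, and optimize a contrast over the sphere one direction at a time. Their condition, strict convexity of the contrast as a function of $t^2$, is up to sign the property used in our Theorem 1.

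A related line of work begins with Cardoso's proposal [6] to find statistically independent subspaces by ordinary ICA. Szabó, Póczos and Lőrincz [7] justify it for the entropy contrast under sufficient conditions, such as spherical symmetry or, for two-dimensional blocks, invariance under a quarter turn. Those results do not apply to a split embedding, whose blocks are mutually exclusive and hence dependent. We know of no earlier guarantee or counterexample for (1) on general split embeddings with $r\ge2$.

## 4 Main results: a threshold for Infomax

We start with surfaces. The tori and annuli from which compact oriented surfaces are assembled have first Betti number at most two.

**Theorem 1.** *If a split embedding has $r\le2$, then every Infomax basis is separated, for all $c$ and $\pi$.*

The proof (Supplement B) rests on a planar exchange argument. Any three harmonic cochains of one summand can be replaced by two that have the same sum of outer products and a strictly smaller cost. No symmetry of the embedding is needed.

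For larger blocks, separation holds when no summand holds too many of the simplices.

**Theorem 2.** *If a split embedding satisfies*

$$c\,(r+1)\,\pi\le\tfrac14, \tag{2}$$

*then every Infomax basis is separated.*

For example, $\kappa\ge4c(r+1)$ summands of equal size are always separated, in every degree $k$. The proof (Supplement C) bounds the determinant in (1) through a random assignment of outputs to summands. Both theorems survive a small perturbation.

**Corollary 3.** *Let $\hat{\mathbf Y}$ satisfy the hypothesis of Theorem 1 or 2. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $\|\mathbf Y-\hat{\mathbf Y}\mathbf O\|_F\le\delta$ for an orthogonal $\mathbf O$, then every Infomax basis for $\mathbf Y$ is within $\varepsilon$ of a separated basis for $\hat{\mathbf Y}$.*

The next theorem shows that (2) cannot be improved beyond its constant, and that Theorem 1 does not extend from surfaces to 3-manifolds. Here $k=1$.

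**Theorem 4.** *Let $c>0$, $\kappa\ge2$ and $\pi_0=1/(\kappa-1)$. Let $\mathcal M_1$ be any closed connected oriented 3-manifold with first Betti number $r$, and let $\mathcal M_2,\dots,\mathcal M_\kappa$ be copies of $\mathbb S^1\times\mathbb S^2$. Suppose that*

$$c\,(r+1)\,\pi_0\ \ge\ 2e\cdot2^{c\pi_0}. \tag{3}$$

*Then for every $\varepsilon>0$ there are triangulations of the $\mathcal M_i$ with unit triangle weights, and a weighted connected sum of them, such that $\pi\le\pi_0$, $\|\mathbf Y-\hat{\mathbf Y}\mathbf O\|_F\le\varepsilon$ for some orthogonal $\mathbf O$, and the following hold.*

1. *In every Infomax basis for $\mathbf Y$, at least $r+1$ vectors have a fraction at least $1-\varepsilon$ of their squared norm on $\mathcal M_1$.*
2. *If $r$ is large enough in terms of $c$ and $\kappa$, this is true of all $\beta=r+\kappa-1$ vectors.*

*For $\kappa=2$ and $c\in\{1,2\}$, condition (3) can be replaced by $r\ge9$.*

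For $c\le2$, the right side of (3) is less than $22$. Thus the threshold is $c(r+1)\pi\asymp1$, jointly in the three parameters.

All the summands can be taken prime. Indeed, oriented circle bundles over a surface of genus $g\ge1$ are prime, and realize both $r=2g$ and $r=2g+1$. The smallest example given by the theorem is

$$(\text{genus-4 surface}\times\mathbb S^1)\ \sharp\ (\mathbb S^1\times\mathbb S^2).$$

In it, all ten outputs concentrate on the first summand, although the second holds almost all the edges. In every example the gluing destroys no edge or triangle, and the parameters $\epsilon_\ell,\epsilon'_\ell$ of [1] are as small as desired.

The construction (Supplement D) gives $\mathcal M_1$ a family of $r+1$ equally cheap harmonic cochains that sum to zero. Using all of them gains about $\frac12\log r$ in the determinant. The extra output is taken from another summand, whose cochain is spread thinly over these $r+1$ outputs. Since $G$ is quadratic near zero, this costs only about $\frac12\log\frac1{c\pi}$.

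## 5 Applications: choosing the contrast

**A smooth contrast.** Since $r\le\beta$ and $\pi\le1$, Theorem 2 applies to every split embedding once $c\le1/(4\beta+4)$. This choice needs only the nullity of $\mathcal L_k$, which is known before ICA starts. Theorem 4 with $\kappa=2$ shows that the order $1/\beta$ is necessary.

**The absolute value.** After rescaling $\mathbf Z$, the contrast in (1) is $c\log\cosh(t/c)$, which tends to $|t|$ as $c\to0$. In this limit global optimization is no longer needed.

**Proposition 5.** *Replace $G(t)$ by $|t|$ in (1). For every split embedding, every local minimizer of $F$ is separated.*

The proof (Supplement E) uses the multilinearity of the determinant, as in the classical construction of Auerbach bases.

## 6 Conclusion

Infomax unmixes a split homology embedding (i) whenever the summands have Betti number at most two, and (ii) whenever $c(r+1)\pi\le1/4$. (iii) Beyond a constant multiple of this bound it can lose prime summands of a 3-manifold, however accurate the embedding is. (iv) The absolute value contrast has no such threshold.

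These results have limits. Theorems 1, 2 and 4 concern global optima, and do not predict where a particular gradient run stops. The tolerance in Corollary 3 is not quantified. Our examples are designed triangulations, and we do not show that the failure occurs for Vietoris–Rips complexes of random samples. The best constant in (2) remains open. So does the least $r$ at which standard Infomax can fail, which lies between $3$ and $9$.

## References

[1] Y.-C. Chen and M. Meilă. The decomposition of the higher-order homology embedding constructed from the $k$-Laplacian. NeurIPS, 2021. arXiv:2107.10970.

[2] A. J. Bell and T. J. Sejnowski. An information-maximization approach to blind separation and blind deconvolution. *Neural Computation*, 1995.

[3] S. Ebli and G. Spreemann. A notion of harmonic clustering in simplicial complexes. arXiv:1910.07247.

[4] I. García-Redondo, C. Landi, S. Percival, A. Skeja, B. Wang and L. Zhou. Finding the cores of higher graphs using geometric and topological means: a survey. arXiv:2506.19857.

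[5] J. Voss, M. Belkin and L. Rademacher. The hidden convexity of spectral clustering. arXiv:1403.0667.

[6] J.-F. Cardoso. Multidimensional independent component analysis. ICASSP, 1998.

[7] Z. Szabó, B. Póczos and A. Lőrincz. Separation theorem for $\mathbb K$-independent subspace analysis with sufficient conditions. arXiv:math/0608100.

[8] L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electronic Journal of Combinatorics*, 2008.

[9] M. Singh and N. K. Vishnoi. Entropy, optimization and counting. STOC, 2014.

[10] P. O. Vontobel. The Bethe permanent of a nonnegative matrix. *IEEE Transactions on Information Theory*, 2013.

---

# Supplementary Material

## A Notation and a compactness lemma

Let $\mathbf Z$ be a basis for a split embedding. Write $\mathbf z_j=\sum_i\mathbf z_{ji}$ with $\mathbf z_{ji}\in\mathcal H_i$. The supports are disjoint and $G(0)=0$, so $\Phi(\mathbf z_j)=\sum_i\Phi(\mathbf z_{ji})$.

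Let row $j$ of $\mathbf A_i\in\mathbb R^{\beta\times b_i}$ hold the coordinates of $\mathbf z_{ji}$ in an orthonormal basis of $\mathcal H_i$, and put $\mathbf A=[\mathbf A_1,\dots,\mathbf A_\kappa]$. Then

$$F(\mathbf Z)=\sum_{i,j}\Phi(\mathbf z_{ji})-\log|\det\mathbf A|,\qquad(\det\mathbf A)^2\le\prod_i\det(\mathbf A_i^\top\mathbf A_i). \tag{S1}$$

The second statement is Fischer's inequality for $\mathbf A^\top\mathbf A$.

Let $f_i$ be the minimum of the expression (1) over bases of $\mathcal H_i$. The best separated basis has value $\sum_if_i$. For Theorems 1 and 2 it therefore suffices to show that $F(\mathbf Z)>\sum_if_i$ whenever $\mathbf Z$ is not separated.

**Lemma S1.** *Let $\Psi,\Psi_1,\Psi_2,\dots:\mathbb R^\beta\to[0,\infty)$ be continuous. Suppose that $\Psi(u)\ge a\|u\|-b$ with $a>0$, and that $|\Psi_L(u)-\Psi(u)|\le o(1)(1+\|u\|)$ as $L\to\infty$. Then the minimizers of $\sum_j\Psi(u_j)-\log|\det[u_1,\dots,u_\beta]|$ form a nonempty compact set. For large $L$ the minimizers for $\Psi_L$ exist, and their maximal distance to this set tends to zero.*

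**Proof.** Hadamard's inequality $|\det|\le\prod_j\|u_j\|$ shows that sublevel sets are bounded, uniformly for large $L$. On them the determinant is bounded away from zero, because the costs are nonnegative. They thus lie in one compact set of invertible matrices, where the objectives converge uniformly. ∎

The lemma applies to $\Psi(u)=\Phi(\mathbf Yu)$ for any embedding, since

$$|t|-\log2\le G(t)\le\min(|t|,t^2/2).$$

As $G$ is 1-Lipschitz, comparing $\Phi(\mathbf Y\mathbf O^\top u)$ with $\Phi(\hat{\mathbf Y}u)$ gives Corollary 3 from Theorems 1 and 2.

## B Proof of separation on surfaces (Theorem 1)

Put $h(x)=G(\sqrt x)$. The derivative $h'(x)=\tanh(\sqrt x)/(2\sqrt x)$ decreases strictly to zero. Hence

$$h(x)=\int_0^\infty\min(x,\tau)\,d\varrho(\tau), \tag{S2}$$

where $d\varrho=-dh'$ gives positive mass to every open interval. In particular $h$ is concave, and $h(x+y)<h(x)+h(y)$ for $x,y>0$.

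### B.1 The exchange lemma

**Lemma S2.** *Suppose $N$ nonzero vectors $v_j\in\mathbb R^n$ span a space of dimension $b\le2$, and $N>b$. Then this space contains $N-1$ vectors with the same value of $\sum_jv_jv_j^\top$ and a strictly smaller value of $\sum_j\Phi(v_j)$.*

**Proof.** If two of the vectors are parallel, say $au$ and $a'u$, replace them by $\sqrt{a^2+a'^2}\,u$ and use strict subadditivity. Otherwise $b=2$, and three of the vectors satisfy

$$\nu_1v_1+\nu_2v_2+\nu_3v_3=0,\qquad p_j:=\nu_j^2>0,\qquad p_1+p_2+p_3=1.$$

*A random exchange.* For $j\in\{1,2,3\}$ and $s=\pm1$, delete $v_j$ and replace each of the other two vectors by

$$v_l'=v_l-\frac{\nu_l}{\nu_j+s}\,v_j .$$

This preserves the sum of outer products, because $\sum_{l\ne j}\nu_lv_l=-\nu_jv_j$ and $\frac{2\nu_j}{\nu_j+s}+\frac{1-\nu_j^2}{(\nu_j+s)^2}=1$.

Given $j$, choose $s$ with probability $(1+s\nu_j)/2$. Then $1/(\nu_j+s)$ has mean $0$ and second moment $1/(1-p_j)$. Fix a coordinate $\sigma$ and put $X_l=v_l(\sigma)^2$. We obtain

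$$\mathbb E\,v'_l(\sigma)^2=X_l+\frac{p_l}{1-p_j}X_j .$$

Define

$$D_j(\tau)=\sum_{l\ne j}\min\Big(X_l+\frac{p_lX_j}{1-p_j},\,\tau\Big)-\sum_{l=1}^3\min(X_l,\tau).$$

By Jensen's inequality and (S2), the expected change of $\sum_lG(v_l(\sigma))$ is at most $\int D_j\,d\varrho$.

We choose $j$ with probabilities $\lambda_j$ that do not depend on $\sigma$. If some $p_j\ge\frac12$, take that $j$. Otherwise take $\lambda_j\propto p_j(1-p_j)/(1-2p_j)$. We claim that

$$\sum_j\lambda_jD_j(\tau)\le0\quad\text{for all }\sigma\text{ and }\tau. \tag{S3}$$

*Proof of (S3).* If no $X_l$ exceeds $\tau$, every $D_j\le0$, since the total $X_1+X_2+X_3$ is preserved. The same conclusion is immediate if $\sum_l\min(X_l,\tau)\ge2\tau$. Up to relabeling, the remaining case is $X_1>\tau>X_2+X_3$. Then

$$D_1\le\min(\tau-X_2-X_3,\ X_1-\tau)\le\tfrac12(X_1-X_2-X_3),\qquad D_l\le-\frac{p_1X_l}{1-p_l}\quad(l=2,3).$$

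The linear relation and Cauchy–Schwarz give, for any $d_2,d_3>0$,

$$p_1X_1\le(p_2/d_2+p_3/d_3)(d_2X_2+d_3X_3). \tag{S4}$$

With $d_2=d_3=1$, this shows that $p_1<\frac12$ in the present case. If $p_2$ or $p_3$ is at least $\frac12$, then (S3) follows from $D_2,D_3\le0$. Otherwise our choice of $\lambda$ gives

$$\sum_j\lambda_jD_j\le\frac{\lambda_1}2(X_1-d_2X_2-d_3X_3),\qquad d_l=1+\frac{Bp_l}{1-2p_l},\qquad B=\frac{2(1-2p_1)}{1-p_1}.$$

Here $p_l/d_l=\psi(p_l)$ with $\psi(x)=\big(\frac1x+\frac B{1-2x}\big)^{-1}$. This function is concave on $(0,\frac12)$, being half the harmonic mean of two positive affine functions. Therefore

$$\psi(p_2)+\psi(p_3)\le2\psi\Big(\frac{1-p_1}2\Big)=p_1 .$$

By (S4), $X_1\le d_2X_2+d_3X_3$, which proves (S3).

*Strictness.* Let $p_j$ be the largest of the three, so that $\lambda_j>0$. Take $\sigma$ with $X_j>0$. If all three $X_l$ are positive, then $D_1,D_2,D_3\le-\tau$ for small $\tau$. Otherwise exactly one other $X_l$ is positive, and $p_lX_l=p_jX_j$ gives $X_l\ge X_j$. At $\tau=X_l$, all three $D$'s are nonpositive and $D_j\le-p_lX_j/(1-p_j)<0$.

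In both cases (S3) is strict on an interval of $\tau$, by continuity. The expected cost thus decreases strictly, and some choice of $(j,s)$ proves the lemma. ∎

### B.2 Proof of Theorem 1

Fix $i$. Apply Lemma S2 repeatedly to the nonzero $\mathbf z_{ji}$ until a basis of $\mathcal H_i$ remains. The matrix $\mathbf A_i^\top\mathbf A_i$ does not change. Hence

$$\sum_j\Phi(\mathbf z_{ji})-\tfrac12\log\det(\mathbf A_i^\top\mathbf A_i)\ge f_i,$$

with strict inequality if more than $b_i$ of the $\mathbf z_{ji}$ are nonzero. A basis that is not separated has more than $\beta=\sum_ib_i$ nonzero components. For such a basis, (S1) gives $F(\mathbf Z)>\sum_if_i$. ∎

## C Proof of separation below the threshold (Theorem 2)

Let $\operatorname{Ent}$ denote Shannon entropy, with $0\log0=0$. Put

$$\eta=\frac1{r+1},\qquad g(m)=m\log\big(m+\eta(1-m)\big)\quad(0\le m\le1).$$

For a set $S$ of rows, $\mathbf A_i[S]$ is the corresponding submatrix of $\mathbf A_i$.

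### C.1 Four lemmas

The first lemma is an instance of the known duality between the capacity of a polynomial and maximum entropy [8, 9].

**Lemma S3.** *There are random sets $S_i\subseteq\{1,\dots,\beta\}$, with $|S_i|=b_i$ and $\det\mathbf A_i[S_i]\ne0$, whose marginals $m_{ji}=\Pr[j\in S_i]$ satisfy $\sum_im_{ji}=1$ for every $j$, and for which*

$$\log|\det\mathbf A|\le\sum_i\Big(\tfrac12\operatorname{Ent}(S_i)+\mathbb E\log|\det\mathbf A_i[S_i]|\Big).$$

**Proof.** Let $\Omega$ be the set of tuples $S=(S_1,\dots,S_\kappa)$ with $|S_i|=b_i$ and $\omega(S):=\prod_i(\det\mathbf A_i[S_i])^2>0$. For $x\in\mathbb R^\beta$, multiply row $j$ of $\mathbf A$ by $e^{x_j/2}$. Fischer's inequality and the Cauchy–Binet formula give

$$(\det\mathbf A)^2e^{\sum_jx_j}\le\sum_{S\in\Omega}\omega(S)\exp\Big(\sum_i\sum_{j\in S_i}x_j\Big).$$

By the Gibbs variational formula,

$$2\log|\det\mathbf A|\le\inf_x\max_P\Big\{\operatorname{Ent}(P)+\mathbb E_P\log\omega+\sum_jx_j\Big(\sum_im_{ji}-1\Big)\Big\},$$

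where $P$ ranges over distributions on $\Omega$. The expression is affine in $x$, and is continuous and concave in $P$ on a compact simplex. The minimax theorem lets us exchange the infimum and the maximum. Since the left side is finite, the maximizing $P$ has $\sum_im_{ji}=1$ for all $j$. Subadditivity of entropy completes the proof. ∎

The second lemma uses the fixed size of $S_i$ to improve on the sum of the binary entropies of its marginals.

**Lemma S4.** *A random set $S$ of fixed size $b\le r$ with marginals $m_j$ satisfies*

$$\operatorname{Ent}(S)\le-\sum_j\big[m_j\log m_j+g(1-m_j)\big].$$

**Proof.** Put $Q(S)=\prod_{j\in S}m_j\prod_{j\notin S}(1-m_j+\eta m_j)$. Let $X$ be a sum of independent Bernoulli variables with means $m_j$. Expanding the second product gives

$$\sum_{|S|=b}Q(S)=\sum_{l\ge0}\binom{b+l}l\eta^l\Pr[X=b+l]\le1,$$

because $\binom{b+l}l\le(b+1)^l$. Gibbs' inequality now gives $\operatorname{Ent}(S)\le-\mathbb E\log Q(S)$, which is the claim. ∎

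The third lemma is the only place where (2) is used.

**Lemma S5.** *Assume (2). For each $m\in(0,1]$ there is $s=s(m)>0$ such that, for every $i$ and $\mathbf z\in\mathcal H_i$,*

$$m\big[\Phi(s\mathbf z)-\log s\big]\le\Phi(\mathbf z)+\tfrac12\big[m\log m+g(m)\big].$$

*The inequality is strict if $m<1$.*

**Proof.** For $m=1$ take $s=1$. For $m<1$ take $s=\theta/m$, with $\theta\in(0,1]$ to be chosen.

Since $G$ is convex, $m\mapsto mG(x/m)$ is convex. Its limit at $m=0$ is $|x|$. Thus

$$mG(\theta t/m)\le(1-m)\theta|t|+mG(t).$$

The Legendre transform of $G$ satisfies

$$\sup_t\big(\theta|t|-G(t)\big)=\sum_{l\ge1}\frac{\theta^{2l}}{2l(2l-1)}\le\theta^2\log2 .$$

Hence $mG(st)\le G(t)+(1-m)\theta^2\log2$. Summing over $\Sigma^{(i)}$ yields

$$m\Phi(s\mathbf z)\le\Phi(\mathbf z)+c\pi(1-m)\theta^2\log2 .$$

With $v=(1-m)/m$, it remains to arrange that

$$2c\pi v\theta^2\log2<\log\big(\theta^2(1+\eta v)\big).$$

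By (2), $2c\pi\log2\le\frac{\log2}2\eta<\eta/e$. Put $y=\eta v/e>0$. It suffices to have $y\theta^2\le\log(\theta^2(1+ey))$. If $y\le1$, take $\theta=1$ and use $e^y\le1+ey$. If $y>1$, take $\theta^2=1/y$. ∎

For $\eta=0$, the last lemma is the nonnegativity of the Bethe entropy in [10].

**Lemma S6.** *Let $\chi(m)=g(m)-g(1-m)$. Every probability vector $(m_i)$ satisfies $\sum_i\chi(m_i)\le0$.*

**Proof.** We have $\chi(0)=0$ and $\chi(m)+\chi(1-m)=0$. This settles vectors with at most two positive entries.

With $u=\eta+(1-\eta)m$, the derivative $g''(m)=(1-\eta)(u^{-1}+\eta u^{-2})$ is decreasing. So $\chi'$ is symmetric about $\frac12$ and increasing on $[0,\frac12]$.

Suppose there are at least three positive entries, and let $a\le a'$ be the two smallest. Then $2a+a'\le1$. For $t\in[0,a]$ we get $t\le a'+t\le1-t$, and therefore $\chi'(a'+t)\ge\chi'(t)$. Integrating gives $\chi(a+a')\ge\chi(a)+\chi(a')$. Merge these two entries and use induction. ∎

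### C.2 Proof of Theorem 2

Take the random sets of Lemma S3, and put $s_{ji}=s(m_{ji})$ when $m_{ji}>0$. The vectors $s_{ji}\mathbf z_{ji}$, $j\in S_i$, form a basis of $\mathcal H_i$. By the definition of $f_i$,

$$\log|\det\mathbf A_i[S_i]|\le-f_i+\sum_{j\in S_i}\big[\Phi(s_{ji}\mathbf z_{ji})-\log s_{ji}\big].$$

Take expectations and apply Lemma S5. For indices with $m_{ji}=0$, use $\Phi\ge0$. This gives

$$\mathbb E\log|\det\mathbf A_i[S_i]|\le-f_i+\sum_j\Phi(\mathbf z_{ji})+\tfrac12\sum_j\big[m_{ji}\log m_{ji}+g(m_{ji})\big]. \tag{S5}$$

The inequality is strict if some $\mathbf z_{ji}\neq0$ has $m_{ji}<1$.

Insert (S5) and Lemma S4 into Lemma S3. The terms $m_{ji}\log m_{ji}$ cancel, and Lemma S6 gives

$$F(\mathbf Z)\ge\sum_if_i-\tfrac12\sum_j\sum_i\chi(m_{ji})\ge\sum_if_i .$$

If some $\mathbf z_j$ has two nonzero components, one of them has $m_{ji}<1$. The first inequality is then strict. ∎

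## D Construction above the threshold (Theorem 4)

Write $K=\kappa-1$ and $\mu=c/(2K)$. We first analyze a limiting objective. We then realize it by triangulations and glue them.

### D.1 The limiting objective

Choose positive integers with $\rho_1+\dots+\rho_q=r$, where $1\le q\le K$. Divide the coordinates of $\mathbb R^{r+q}$ into groups of sizes $\rho_1+1,\dots,\rho_q+1$. Let $V$ be the subspace of vectors that sum to zero in each group. We compute determinants on $V$ after deleting one coordinate from each group.

For a basis $\mathbf U$ of $V\oplus\mathbb R^K$ with vectors $(a_j,t_j)$, put

$$F_\infty(\mathbf U)=\sum_{j=1}^\beta\Big[\tfrac12\|a_j\|_1+\mu\sum_{i=1}^KG(t_{ji})\Big]-\log|\det\mathbf U| .$$

The optimal value for a single line is

$$f:=\min_{t>0}\big[\mu G(t)-\log t\big]\ge1+\log\mu-\mu\log2, \tag{S6}$$

where we used $G(t)\ge t-\log2$.

**Lemma S7.** *Define*

$$\Delta(\rho)=\tfrac12\log\Big[e(\rho+1)(1+1/\rho)^{-2\rho}\mu4^{-\mu}\Big]\ >\ \tfrac12\log\frac{(\rho+1)\mu4^{-\mu}}e .$$

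*(a) We have $\min F_\infty\le r+Kf-\Delta(\rho_1)-\dots-\Delta(\rho_q)$.*

*(b) If at least $l$ of the $a_j$ vanish, where $l\le K$, then $F_\infty(\mathbf U)\ge r+Kf-\frac12\log\binom{\beta-l}{K-l}$.*

**Proof.** (a) Pair each group with its own coordinate line of $\mathbb R^K$. For a group of size $N=\rho+1$, use the $N$ vectors

$$\Big(\frac\rho N(\mathbf e_j-\mathbf e_{j+1}),\ t\Big),\qquad j\in\mathbb Z/N,\qquad t=(N\mu)^{-1/2}.$$

Their total cost is $\rho+N\mu G(t)\le\rho+\frac12$. Their sum is $(0,Nt)$, so their determinant has absolute value $(\rho/N)^\rho\sqrt{N/\mu}$. By (S6), their contribution to $F_\infty$ is at most $\rho+f-\Delta(\rho)$. Give each unpaired line its optimal vector.

(b) The set $\{a\in V:\frac12\|a\|_1\le1\}$ is the convex hull of the differences $\mathbf e_j-\mathbf e_{j'}$ within groups. Any $r$ such differences have determinant $0$ or $\pm1$, because incidence matrices of directed graphs are totally unimodular. By multilinearity and $x\le e^{x-1}$, any $r$ of the $a_j$ have determinant at most

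$$\exp\Big(\sum_{j=1}^\beta\tfrac12\|a_j\|_1-r\Big)$$

in absolute value.

Let $\mathbf T=(t_{ji})\in\mathbb R^{\beta\times K}$, and take the Laplace expansion of $\det\mathbf U$ along $\mathbf T$. Only $K$-sets $S$ containing the $l$ given indices contribute. The Cauchy–Schwarz inequality, the Cauchy–Binet formula and Hadamard's inequality give

$$\sum_S|\det\mathbf T[S]|\le\binom{\beta-l}{K-l}^{1/2}\prod_i\|\mathbf T_{:,i}\|_2 .$$

Finally, the definition of $f$ and the subadditivity of $h$ give

$$\log\|\mathbf T_{:,i}\|_2\le\mu G(\|\mathbf T_{:,i}\|_2)-f\le\mu\sum_jG(t_{ji})-f .$$

Combining the three bounds proves (b). ∎

We use two consequences of the lemma.

**(I)** Take $q=1$. Condition (3) says that $(r+1)\mu4^{-\mu}\ge e$, so $\Delta(r)>0$. Comparing (a) with (b) for $l=K$, every minimizer of $F_\infty$ has at least $r+1$ nonzero $a_j$.

If $\kappa=2$ and $c\in\{1,2\}$, then $\mu4^{-\mu}=\frac14$, and (3) holds for $r\ge10$. Also $\Delta(9)>0$, because $10e\,(0.9)^{18}>4.07$.

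**(II)** Take $q=K$ and groups of nearly equal size. The gain in (a) is at least $\frac K2\log r-O_{c,\kappa}(1)$. The gain allowed by (b) for $l=1$ is at most $\frac{K-1}2\log(r+K)$. So for large $r$, every minimizer has all its $a_j$ nonzero.

### D.2 Triangulations with prescribed harmonic cochains

Write $\mathbf W=\mathbf W_1$. Let $\alpha$ be a closed 1-cochain, $\xi$ a 1-cycle, and $\mathbf z$ the harmonic cochain with the periods of $\alpha$. Then

$$\|\mathbf z-\mathbf W^{1/2}\alpha\|_2\le\|\mathbf W^{1/2}\alpha-\mathbf W^{-1/2}\xi\|_2 . \tag{S7}$$

Indeed, $\mathbf W^{1/2}\alpha-\mathbf z$ is the orthogonal projection of $\mathbf W^{1/2}\alpha$ onto $\operatorname{im}(\mathbf W^{1/2}\mathbf B_1^\top)$, and $\mathbf W^{-1/2}\xi$ is orthogonal to that space.

**Lemma S8.** *Let $\gamma_1,\dots,\gamma_N$ be disjoint simple oriented piecewise linear loops that span the real first homology of a closed 3-manifold. There are positive integers $\ell_j$ and, for each $L$, a triangulation with $4L\sum_j\ell_j+O(1)$ edges with the following property. For unit triangle weights, the harmonic cochain with periods $p=(p_j)$ on these loops is within $O(\|p\|)$, in Euclidean norm, of a vector that has*

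- *$2L\ell_j$ entries equal to $\pm\sqrt5\,p_j/(2\ell_j)$, for each $j$;*
- *$\ell_j$ entries equal to $\pm\sqrt L\,p_j/\ell_j$, for each $j$;*
- *all other entries zero.*

*The implied constants do not depend on $L$ or $p$.*

**Proof.** *The triangulation.* Triangulate the manifold so that the loops lie in the 1-skeleton, and take a barycentric subdivision. Each tetrahedron now contains at most one loop edge. Let $\ell_j$ be the number of edges of $\gamma_j$.

For each loop edge $[u,v]$, choose a tetrahedron $\{u,v,x_{-1},x_0\}$. For $i=1,\dots,L$, subdivide $\{u,v,x_{i-2},x_{i-1}\}$ into four tetrahedra by a new interior vertex $x_i$. Each step creates four edges of weight $3$, and adds $1$ to the weights of the six edges of the subdivided tetrahedron. At the end, $[u,v]$ has weight $L+O(1)$. The edges $[u,x_i]$ and $[x_i,v]$ have weight $5$ for $1\le i\le L-2$. All edges off the loops have bounded weight.

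*A closed cochain.* Before these steps, choose a closed $\alpha$, linear in $p$, that equals $p_j/\ell_j$ on every edge of $\gamma_j$. Since the loops are disjoint, this is achieved by adding a gradient to any closed cochain with periods $p$.

On each chosen tetrahedron, $\alpha$ is the gradient of a function $\varphi$. Extend $\alpha$ by setting $\varphi(x_i)=(\varphi(u)+\varphi(v))/2$ for $i\ge1$. The extension is closed. It equals $p_j/(2\ell_j)$ on $[u,x_i]$ and $[x_i,v]$, and vanishes on edges between two new vertices.

*A cycle.* Put

$$\xi=\sum_j\frac{p_j}{\ell_j}\sum_{[u,v]\in\gamma_j}\Big(L[u,v]+\frac52\sum_{i=1}^L\big([u,x_i]+[x_i,v]\big)\Big).$$

Each bracket has the same boundary as $\frac72L[u,v]$, so $\xi$ is a cycle. The vector $\mathbf W\alpha-\xi$ has $O(1)$ nonzero entries, each of size $O(\|p\|)$. All weights are at least $1$, so (S7) gives $\|\mathbf z-\mathbf W^{-1/2}\xi\|_2=O(\|p\|)$. Finally, $\mathbf W^{-1/2}\xi$ is within $O(\|p\|)$ of the vector described. ∎

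### D.3 Proof of Theorem 4

**The summands.** Choose the groups as in (I) for part 1, and as in (II) for part 2. In $\mathcal M_1$, take $r$ loops forming a basis of real homology, and divide them into groups of sizes $\rho_1,\dots,\rho_q$. Add to each group a loop homologous to minus its sum. By general position in dimension three, all these loops can be made simple and disjoint. Their possible period vectors form exactly the space $V$. Apply Lemma S8 with parameter $L$.

In each copy of $\mathbb S^1\times\mathbb S^2$, apply Lemma S8 to one generating loop, with parameter $L^2$. Use the same triangulation in all copies, and let $\ell$ be the length of the loop.

The gluing below adds $O(1)$ edges, which we include now as zero rows of $\hat{\mathbf Y}$. Then $n=4K\ell L^2+O(L)$, and $\mathcal M_1$ has $O(L)$ edges. In particular $\pi\le1/K$ for large $L$.

**Convergence of the objective.** On $\mathcal M_1$, Lemma S8 and Cauchy–Schwarz give

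$$\|\mathbf z\|_1=\sqrt5\,L\|p\|_1+O(\sqrt L\,\|p\|).$$

Use the coordinate $a=(2\sqrt5\,cL/n)\,p\in V$. Since $|G(t)-|t||\le\log2$ and $L/n\to0$,

$$\Phi(\mathbf z)=\tfrac12\|a\|_1+o(1)(1+\|a\|).$$

On each other summand, use the coordinate $t=\sqrt5\,p/(2\ell)$. Up to an $\ell^1$ error $O(L|t|)$, the harmonic cochain has $2\ell L^2$ entries $\pm t$ and no other nonzero entries. As $G$ is 1-Lipschitz,

$$\Phi(\mathbf z)=\mu G(t)+o(1)|t|.$$

Lemma S8 also gives $\|\mathbf z\|_2^2=O(nt^2)$ on these summands.

A linear change of coordinates changes the log-determinant only by a constant. By Lemma S1, the Infomax bases for $\hat{\mathbf Y}$, written in these coordinates, approach the compact set of minimizers of $F_\infty$. So for large $L$ all their $t_{ji}$ are uniformly bounded. Moreover, at least $r+1$ of the $a_j$ in case (I), and all of them in case (II), are uniformly bounded away from zero.

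Such an output has $\ell^1$ norm $\Omega(n)$ on the $O(L)$ edges of $\mathcal M_1$. Its squared norm there is therefore $\Omega(n^2/L)$, while its squared norm elsewhere is $O(n)$. The fraction outside $\mathcal M_1$ is $O(1/L)$. Fix $L$ so that this fraction is below $\varepsilon/2$.

**The gluing.** For each $i\ge2$, remove the interior of one tetrahedron of $\mathcal M_i$ and of a new tetrahedron of $\mathcal M_1$. Join their boundaries, compatibly with the orientations, by a prism $\mathbb S^2\times[0,1]$ triangulated without new vertices. This triangulates the connected sum and keeps every old edge and triangle. Give the new triangles weight $\zeta>0$.

Let $\hat{\mathbf z}=\hat{\mathbf W}^{1/2}\alpha$ be harmonic on the disjoint summands. On each removed tetrahedron $\alpha$ is a gradient, so it extends to a closed cochain across the prisms. The chain $\xi=\hat{\mathbf W}\alpha$, extended by zero, is still a cycle. As $\zeta\to0$, both $\mathbf W^{1/2}\alpha$ and $\mathbf W^{-1/2}\xi$ tend to $\hat{\mathbf z}$. By (S7), so does a harmonic cochain of the connected sum.

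First Betti numbers add under connected sums of 3-manifolds, so the two harmonic spaces have the same dimension. Hence $\min_{\mathbf O}\|\mathbf Y-\hat{\mathbf Y}\mathbf O\|_F\to0$. By Lemma S1, the Infomax bases for $\mathbf Y$ approach those for $\hat{\mathbf Y}$. A sufficiently small $\zeta$ completes the proof. ∎

## E Proof of the proposition in Applications (Proposition 5)

Here $\Phi$ is a multiple of the $\ell^1$ norm. Let $\mathbf Z$ be a local minimizer, and put $I_j=\{i:\mathbf z_{ji}\ne0\}$. Consider the vectors

$$\mathbf z_j(t)=\sum_{i\in I_j}t_{ji}\frac{\mathbf z_{ji}}{\Phi(\mathbf z_{ji})},\qquad t_{ji}\ge0,\qquad\sum_{i\in I_j}t_{ji}=\Phi(\mathbf z_j).$$

The parameter $t$ ranges over a product of simplices, and $\mathbf Z$ corresponds to a point of its relative interior. The cost $\sum_j\Phi(\mathbf z_j(t))$ is constant. Thus, for a suitable sign, $\pm\det\mathbf A(t)$ has a positive local maximum at that point.

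This polynomial is affine on each simplex separately, so it is a harmonic function in affine coordinates on the factors. By the maximum principle it is constant. In particular, it is nonzero at every vertex of the product.

A vertex assigns each output to one summand, and its determinant can be nonzero only if exactly $b_i$ outputs are assigned to each $\mathcal H_i$. If some $|I_j|\ge2$, there are two vertices that differ only in the assignment of output $j$. They cannot both have these counts. Hence every $|I_j|=1$, and $\mathbf Z$ is separated. ∎
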